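\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}

\title{An Exponential Depth Hierarchy on the Unit Ball\\ for ReLU and Sigmoidal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one extra layer save exponentially many neurons when the target is $1$-Lipschitz, the domain is the unit ball, and the accuracy is constant? This was known only for depth $2$ versus depth $3$, under a bound on the weights. We prove it for every pair of consecutive depths, with no restriction on the weights. For each $k\geq2$ we construct a distribution on the unit ball of $\R^d$ and a $1$-Lipschitz target which a small depth $k+1$ network fits, while depth $k$ networks of size $2^{d/1000}$ do essentially no better than the zero function. For ReLU the deep network has width $\Ocal(d)$. For the logistic sigmoid, tanh, SiLU, ELU and related activations it has width $2$, and to our knowledge this is the first depth hierarchy for them with unrestricted weights. The resource behind these separations is input precision. For ReLU, $b$ bits per coordinate give the lower bound $2^{\Omega(\min\{b/k,d\})}$, which is superpolynomial once $b=\omega(\log d)$. Improving the order of the exponent $b/k$ would prove that the depth hierarchy of threshold circuits is infinite.
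\end{abstract}

\section{Introduction}

Much of the theory of neural network expressiveness aims to show that depth cannot be traded for a moderate amount of width. A separation between depths $k$ and $k+1$ consists of a function $f$ and a distribution $\mu$ on $\R^d$ which are
\begin{itemize}
\item Hard at depth $k$: the error $\E_{\bx\sim\mu}[(N(\bx)-f(\bx))^2]$ exceeds a constant for every depth $k$ network $N$ that is not very large.
\item Easy at depth $k+1$: a network of size $\poly(d)$ makes this error arbitrarily small.
\end{itemize}
The first exponential separations, for $k=2$, are due to Eldan and Shamir \cite{ES} and Daniely \cite{Dan}. Safran, Eldan and Shamir \cite{SES} observed that in these results the Lipschitz constant, the radius of the domain or the inverse accuracy grows with $d$. They asked whether a separation survives when all three are constant, and showed that for radial functions it does not. They also asked whether weight bounds can be avoided on a compact domain. At a general depth, the two questions combine into the following one:
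\begin{quote}
\emph{Is depth $k+1$ exponentially more efficient than depth $k$, with arbitrary weights, for approximating $1$-Lipschitz functions to constant accuracy on the unit ball?}
\end{quote}

Two works come closest to an answer. Safran, Reichman and Valiant \cite{SRV} settled the case $k=2$ under an exponential bound on the weights. Their distribution is concentrated near exponentially many separated points. Some freedom in the distribution is needed, since under the uniform distribution on the cube, depth $2$ and width $\poly(d)$ suffice for every $1$-Lipschitz target at constant accuracy \cite{HSSV}. More recently, Safran \cite{Saf} separated all consecutive depths of ReLU networks with arbitrary weights, using deep networks of width $\Ocal(d^4)$ and a domain of radius $2^{\Theta(kd^3)}$. He left open whether the radius can be polynomial or constant. For $k=2$, Zhu and Ren \cite{ZR} obtained radius $\Theta(\sqrt d)$ under product distributions.

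Beyond depth $2$, both Safran's proof and the growing-depth separation of Telgarsky \cite{Tel} use the fact that the activation consists of finitely many polynomial pieces. As noted in \cite{Saf}, no exponential separation between fixed depths $k'>k\geq3$ was known for the other standard activations. There is also a barrier. Vardi and Shamir \cite{VS} showed that for $k\geq4$, a ReLU separation implies separations between classes of threshold circuits, if the inputs are polynomially bounded and have either $\Ocal(\log d)$ bits per coordinate or polynomially bounded conditional densities. See also \cite{VRPS}.

\textbf{Our Results.} We answer the question positively for every $k\geq2$. For ReLU (Thm.~\ref{thm:relu}), width $\Ocal(d)$ at depth $k+1$ is separated from size $2^{\Omega(d)}$ at depth $k$. For a family of activations that includes the logistic sigmoid and tanh (Thm.~\ref{thm:smooth}), the same holds with width $2$ at depth $k+1$. In both cases the shallow network has exponentially small advantage over a trivial predictor, in regression and in classification. For ReLU the hierarchy also reaches the edge of the Vardi--Shamir barrier: at fixed depth, any precision of $\omega(\log d)$ bits gives a superpolynomial gap. Our dependence on the precision is the best possible without new circuit lower bounds (Thm.~\ref{thm:barrier}).

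These results have a price. As in \cite{SRV}, the distribution is not explicit, and the deep network matches the Lipschitz target on the data but not on the whole ball. Unlike in \cite{SRV}, it needs large weights to do so. For the activations of Thm.~\ref{thm:smooth} we obtain no bound on the precision. In particular, we do not prove a superpolynomial lower bound beyond depth $2$ for the regular distributions of \cite{VS}.

\section{Main Results}

A depth $k$ network has $k-1$ hidden layers with activation $\sigma$, followed by an affine output. Its width is the size of its largest hidden layer, and its size is its number of hidden neurons. In our lower bounds, weights and biases are arbitrary reals, and a neuron may read the input and all earlier layers. We write $[z]_+=\max\{0,z\}$, and set $\sgn z=1$ for $z>0$ and $\sgn z=-1$ otherwise.

An \emph{instance} is a finite set $A\subset\R^d$ of points of norm at most $3/4$, at pairwise distances greater than $1/4$, with labels $y_\bp\in\{\pm1\}$. Its distribution $\mu$ is uniform on $A$, and its target is
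\[
f(\bx)=\sum_{\bp\in A}y_\bp\min\left\{\tfrac1{16},\left[\tfrac18-\|\bx-\bp\|\right]_+\right\}.
\]
The summands have disjoint supports, so $f$ is $1$-Lipschitz on $\R^d$. We call the instance \emph{$(k,S)$-hard} if every depth $k$ network $N$ of size at most $S$ satisfies
\[
\E_\mu\left[(N-f)^2\right]\geq\frac1{256}\left(1-\frac2S\right)
\qquad\text{and}\qquad
\pr_\mu\left[\sgn N\neq\sgn f\right]\geq\frac12\left(1-\frac1S\right).
\]
For comparison, the zero function has squared error $1/256$.

It does not matter that $\mu$ is discrete. Adding independent noise of norm at most $1/16$ leaves the value of $f$ unchanged, and preserves hardness because networks are closed under translation. Small enough noise barely affects the deep networks below. So $\mu$ may be given a density, at an arbitrarily small cost in their error.

\subsection{A Hierarchy for ReLU Networks}

\begin{theorem}\label{thm:relu}
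There is a universal integer $C$ such that for all integers $k\geq2$ and $C\leq m\leq d/3$, there is an instance in $\R^d$ with the following properties.
\begin{enumerate}
\item It is $(k,2^{m/1000})$-hard for ReLU networks.
\item There is a depth $k+1$ ReLU network $N$ of width at most $Cm$, with all weights and biases in $[-C,C]$, such that $f=\Lambda N$ on $A$ for a scalar $0<\Lambda\leq2^{Ckm}$.
\item All coordinates of the points of $A$ are integer multiples of $2^{-Ckm}$.
\end{enumerate}
\end{theorem}

Taking $m=\lfloor d/3\rfloor$ separates linear width from size $2^{\Omega(d)}$. This is optimal up to the constant in the exponent, since an instance has at most $9^d$ points and a depth $2$ network of width $|A|$ interpolates them. For classification the factor $\Lambda$ is unnecessary, so constant weights suffice.

The proof follows the recursion of Safran \cite{Saf}. We place many tiny copies of a hard distribution so that each hyperplane meets few of them, which makes the first layer of a shallow network affine on most copies. The new ingredient is a placement that can be undone with $\Ocal(m)$ neurons and uses only $\Ocal(m)$ bits (Lemma~\ref{lem:copy}). We then make the target Lipschitz by appending random coordinates (Lemma~\ref{lem:embed}). This last idea is from \cite{SRV}, and we use VC dimension to free it from weight bounds.

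\subsection{A Hierarchy for Sigmoidal and Related Networks}

\begin{assumption}\label{asm}
The real line is a finite union of intervals, on each of which
\[
\sigma(z)=\frac{P(z,e^{\pi(z)})}{Q(z,e^{\pi(z)})}
\]
for real polynomials $P,Q,\pi$ that may depend on the interval, with a denominator that has no zero there. On at least one of these intervals, $\sigma$ is not a rational function of $z$.
\end{assumption}

This covers the logistic sigmoid, tanh, SiLU, Mish, ELU, SELU, the Gaussian, and the tanh form of GELU. It does not cover softplus or the erf form of GELU.

\begin{theorem}\label{thm:smooth}
Let $\sigma$ satisfy Assumption~\ref{asm}. There is $d_\sigma$ such that for all $d\geq d_\sigma$ and $k\geq2$, there is an instance in $\R^d$ with the following properties.
\begin{enumerate}
\item It is $(k,2^{d/1000})$-hard for $\sigma$ networks.
\item For every $\epsilon>0$, some depth $k+1$, width $2$ network $N$ with activation $\sigma$ satisfies $|N-f|\leq\epsilon$ on $A$.
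\end{enumerate}
\end{theorem}

The ReLU argument fails here. A sigmoidal layer is not affine on any cube, and large weights can magnify its higher Taylor terms. Our strategy is instead the following:
\begin{itemize}
\item We place the two classes at distance $\delta$ above and below the graph $\Gamma$ of a chain of $k$ neurons.
\item We show that no nonzero function built from $k-1$ nested exponentials vanishes on an arc of $\Gamma$ (Lemma~\ref{lem:trans}). Thus $\Gamma$ is not a decision boundary at depth $k$.
\item We show that it is not a limit of such boundaries either, when the size is fixed and the weights may diverge (Lemma~\ref{lem:limit}). This is the main step. Results on exact representation, such as Fefferman's identifiability theorem \cite{Fef}, do not control these limits.
\item By compactness, a small enough $\delta$ defeats all depth $k$ networks of the given size. We then apply Lemma~\ref{lem:embed}.
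\end{itemize}

\subsection{The Role of Precision}

With $b$ bits per coordinate, Thm.~\ref{thm:relu} gives the lower bound $2^{\Omega(\min\{b/k,d\})}$. The following quantitative version of the argument in \cite{VS} shows why $b/k$ is the natural limit. Recall that $\mathrm{TC}^0$ is the class of Boolean functions with threshold circuits of constant depth and polynomial size.

\begin{theorem}\label{thm:barrier}
Suppose that for some fixed $D$, every function in $\mathrm{TC}^0$ has threshold circuits of depth $D$ and polynomial size. Fix $k\geq D+2$ and let $b\leq\poly(d)$. Then for every family $N_d$ of ReLU networks of constant depth and size $\poly(d)$, there are depth $k$ ReLU networks of size $\poly(d)\,2^{b/(k-D-1)}$ that equal $\sgn N_d$ on the points of $2^{-b}\mathbb{Z}^d$ in the unit ball.
\end{theorem}

Refuting the hypothesis for every $D$ is a long-standing open problem. The proof appears in Appendix~\ref{app}.

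\section{Proofs}

We use two standard facts. First, for a class of $\{\pm1\}$-valued functions of VC dimension $V$, the expected largest deviation between the empirical and true means on $M$ independent samples is $\Ocal(\sqrt{V/M})$ \cite[Thm.~8.3.23]{Ver}. Second, a class with $W$ real parameters that is evaluated by $t$ arithmetic operations, comparisons and exponentiations has VC dimension $\Ocal(t^2W^2)$ \cite[Thm.~8.14]{AB}.

\subsection{Proof of Thm.~\ref{thm:relu}}

We begin with the reduction to the unit ball, which serves both hierarchies.

\begin{lemma}\label{lem:embed}
Let $\sigma$ be the ReLU or satisfy Assumption~\ref{asm}. Let $h$ be large enough in terms of $\sigma$, and let $n\leq2h$, $d\geq n+h$ and $1\leq S\leq2^{h/200}$. Suppose that a random pair $(X,Y)\in\R^n\times\{\pm1\}$ has $\|X\|\leq1/2$, and that
\begin{equation}\label{eq:corr}
\E[Y\sgn N(X)]\leq\frac1{2S}
\end{equation}
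for every depth $k$ network $N$ of size at most $S$. Then there is a $(k,S)$-hard instance in $\R^d$ whose labeled points have the form $((\bx,\bz,\mathbf0),y)$. Here $(\bx,y)$ is a value of $(X,Y)$, and $\bz\in\{\pm\theta\}^h$, where $\theta$ is the power of $2$ with $1/4<\theta\sqrt h\leq1/2$.
\end{lemma}

\begin{proof}
We may assume $d=n+h$. Let $Z$ be uniform on $\{\pm\theta\}^h$ and independent of $(X,Y)$. Draw $M=\lfloor e^{h/16}/2\rfloor$ independent copies of $((X,Z),Y)$. All points have norm at most $1/\sqrt2$.

By Hoeffding's inequality, two copies of $Z$ differ in at most $h/4$ coordinates with probability at most $e^{-h/8}$. So with probability at least $7/8$, all pairwise distances exceed $\theta\sqrt h>1/4$.

Fixing $Z$ only changes the biases of a network, so $\E[Y\sgn N(X,Z)]\leq1/(2S)$ for all the networks in question. They all fit in one architecture with $\Ocal((S+h)^2)$ parameters, in which each neuron reads the input and all previous neurons. Hence the functions $y\sgn N(\bx,\bz)$ have VC dimension $V=\Ocal_\sigma((S+h)^8)=\Ocal_\sigma(2^{0.04h})$, while $M=\Omega(2^{0.09h})$. With probability at least $1/2$, all empirical means are therefore within $\Ocal_\sigma(2^{-0.025h})\leq1/(2S)$ of the true means.

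Fix a sample with both properties. It is an instance on which $\E_\mu[y\sgn N]\leq1/S$ for every $N$, which is the required classification bound. For the squared loss, let $\bar N$ be $16N$ clipped to $[-1,1]$. Since $\bar N=\frac12\int_{-1}^1\sgn(16N-\tau)\,d\tau$, we have $\E_\mu[y\bar N]\leq1/S$. Thus
\[
256\,\E_\mu[(N-f)^2]\geq\E_\mu[(\bar N-y)^2]\geq1-2/S.\qedhere
\]
\end{proof}

Next we construct the locations of the copies.

\begin{lemma}\label{lem:copy}
There are universal positive integers $q,c_0$ such that the following holds for all $m\geq1$, with $n=2m$ and $r=2^{-c_0m}$. There is a random point $\bc\in\R^n$, whose coordinates are multiples of $r$ of absolute value at most $2q+1$, such that the cube $K_\bc=\bc+r[-4q,4q]^n$ satisfies:
\begin{enumerate}
\item Every hyperplane meets $K_\bc$ with probability at most $e^{-m/512}$.
\item A single depth $2$ ReLU network $T:\R^n\to\R^n$, of width $\Ocal(m)$ and with weights and biases $\Ocal(1)$, satisfies $T(\bx)=\bx-\bc$ on $K_\bc$ for every value of $\bc$.
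\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bw$ be a unit vector and let $\bv$ be uniform on $\{\pm1\}^n$. The second moment of $\langle\bw,\bv\rangle$ is $1$ and its fourth moment is at most $3$. By the Paley--Zygmund and Chebyshev inequalities, the event
\begin{equation}\label{eq:good}
1/2\leq|\langle\bw,\bv\rangle|\leq4
\end{equation}
has probability at least $3/16-1/16=1/8$. As $\bw$ varies, these events have VC dimension $\Ocal(n)$. So for a large constant $q$ we can fix $qm$ vectors $\bv_{j,i}\in\{\pm1\}^n$, for $1\leq j\leq m$ and $0\leq i<q$, such that for every unit $\bw$ at least a $1/16$ fraction of them satisfy (\ref{eq:good}). Choose $c_0\geq4$ so that $\rho:=4qr$ satisfies $8\rho\sqrt n<\frac7{15}16^{-m}$ for all $m$.

Draw $i_j\in\{0,\dots,q-1\}$ and $a_j,b_j\in\{0,1\}$ uniformly and independently, and set
\begin{equation}\label{eq:center}
\bc=\sum_{j=1}^m\Big((2i_j+a_j)\,\be_j+2q\,b_j\,\be_{m+j}+16^{-j}a_jb_j\,\bv_{j,i_j}\Big).
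\end{equation}

For the first claim, a hyperplane $\langle\bw,\bx\rangle=\tau$ with $\|\bw\|=1$ meets $K_\bc$ only if $|\langle\bw,\bc\rangle-\tau|\leq\rho\sqrt n$. Let $p$ be the probability of this inequality. We decouple as in \cite{CTV}. Let $(a',b')$ be an independent copy of $(a,b)$. Apply Cauchy--Schwarz twice with the $i_j$ fixed, and then Jensen's inequality. This shows that with probability at least $p^4$, the inequality holds at all four of $(a,b),(a',b),(a,b'),(a',b')$. The alternating sum over these four points cancels $\tau$ and the linear terms of (\ref{eq:center}). With $\zeta_j=(a_j-a_j')(b_j-b_j')$, we obtain
\[
p^4\leq\pr\Big[\Big|\sum_j16^{-j}\langle\bw,\bv_{j,i_j}\rangle\zeta_j\Big|\leq4\rho\sqrt n\Big].
\]
Call $j$ active if $\zeta_j\neq0$ and $\bv_{j,i_j}$ satisfies (\ref{eq:good}). Condition on all $i_j$, all $|\zeta_j|$, and the inactive $\zeta_j$. The active $\zeta_j$ are then independent uniform signs. Two sign patterns that first differ at $j$ give sums that differ by at least $2(\frac12-\frac4{15})16^{-j}>8\rho\sqrt n$. So at most one pattern satisfies the inequality. If $p_j$ is the fraction of $i$ for which $\bv_{j,i}$ satisfies (\ref{eq:good}), then $j$ is active with probability $p_j/4$, and $\sum_jp_j\geq m/16$. Hence
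\[
p^4\leq\E\,2^{-\#\{\text{active }j\}}=\prod_j(1-p_j/8)\leq e^{-m/128}.
\]

For the second claim, note that the integer $n_j=2i_j+a_j+2qb_j\in\{0,\dots,4q-1\}$ determines $(i_j,a_j,b_j)$. So the $j$-th summand of (\ref{eq:center}) is a function $\psi_j(n_j)$. Extend $\psi_j$ to $\R$ as a continuous piecewise linear map that is constant within $1/4$ of each of these integers. It has $\Ocal(q)$ breakpoints, and its coordinates have slopes $\Ocal(q)$. On $K_\bc$ we have $|x_j+x_{m+j}-n_j|\leq2(\frac1{15}+\rho)<\frac14$. We may therefore take
\[
T(\bx)=[\bx]_+-[-\bx]_+-\sum_{j=1}^m\psi_j(x_j+x_{m+j}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:relu}]
Let $\bc_1,\dots,\bc_k$ be independent copies of $\bc$, and define
\[
X_0^\pm=\pm\be_1,\qquad X_l^\pm=\bc_l+rX_{l-1}^\pm.
\]
By induction, $X_l^\pm$ lies in $[-4q,4q]^n$ and its coordinates are multiples of $r^l$. In particular, both $X_l^+$ and $X_l^-$ lie in $K_{\bc_l}$. We claim that every depth $l$ network $N$ of size $s$ satisfies
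\begin{equation}\label{eq:same}
\pr\left[\sgn N(X_l^+)\neq\sgn N(X_l^-)\right]\leq(s+1)e^{-m/512}.
\end{equation}
For $l=1$ the network is affine, and this is the first part of Lemma~\ref{lem:copy}. For $l>1$, suppose that the first hidden layer has $w$ neurons. With probability at least $1-we^{-m/512}$ over $\bc_l$, all of them are affine on $K_{\bc_l}$. In that case $\bx\mapsto N(\bc_l+r\bx)$ agrees on $[-4q,4q]^n$ with a depth $l-1$ network of size $s-w$. Since $X_{l-1}^\pm$ is independent of $\bc_l$, the claim follows by induction.

Let $\omega$ be the largest power of $2$ with $4q\sqrt n\,\omega\leq1/2$. Let $Y$ be an independent uniform sign, and set $X=\omega X_k^Y$. The correlation $\E[Y\sgn N(X)]$ is at most the probability that the two signs differ. So for $S=2^{m/1000}$ and large $m$, (\ref{eq:same}) implies (\ref{eq:corr}). Lemma~\ref{lem:embed} with $h=m$ now gives an instance with properties 1 and 3.

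For $0<\kappa\leq1$, the map $\bx\mapsto\kappa T(\bx/\kappa)$ is a network with the same weights as $T$ and with biases scaled by $\kappa$. It sends $\kappa X_l^\pm$ to $\kappa rX_{l-1}^\pm$. Compose $k$ such maps and read off the first coordinate. This gives a depth $k+1$ network of width $\Ocal(m)$ with output $\omega r^kY$. Each hidden neuron of $T$ reads at most two coordinates, so the merged weights are still $\Ocal(1)$. Property 2 follows with $\Lambda=1/(16\omega r^k)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:smooth}}

Choose $\alpha$ and $\beta>0$ such that $[\alpha-\beta,\alpha+\beta]$ lies in the interior of an interval of Assumption~\ref{asm} on which $\sigma$ is not rational. Choose $\kappa>0$ such that $\varphi(z):=\kappa\sigma(\alpha+\beta z)$ satisfies $|\varphi|\leq1/4$ on $[-1,1]$. On this interval $\varphi(z)=R(z,e^{\pi_0(z)})$, where $\pi_0$ is a nonconstant polynomial and $R$ is a rational function with $\partial_2R\neq0$. Since $e^{\pi_0(z)}$ is transcendental over $\R(z)$, the function $\partial_2R(z,e^{\pi_0(z)})$ is not identically zero. Define
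\[
g_0(t)=t,\qquad g_{l+1}=\varphi\circ g_l,\qquad\Gamma=\{(t,g_k(t)):0<t<1/4\}.
\]
Each $g_l$ is analytic and nonconstant.

For an open disc $U$ in the $(t,y)$ plane, let $\Ecal_{-1}(U)=\R$. For $j\geq0$, let $\Ecal_j(U)$ be the smallest $\R$-algebra of functions on $U$ that contains $t$, $y$ and $e^u$ for all $u\in\Ecal_{j-1}(U)$, and that contains the reciprocal of each of its nowhere vanishing members. These algebras increase with $j$, consist of analytic functions, and are closed under partial derivatives. Restriction to a smaller disc $U'$ maps $\Ecal_j(U)$ into $\Ecal_j(U')$.

Our first lemma rests on Ax's theorem \cite{Ax}: if $u_1,\dots,u_s$, $s\geq1$, are analytic functions on an interval that are $\Q$-linearly independent modulo constants, then $\R(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})$ has transcendence degree at least $s+1$ over $\R$. Using it to build derivations is a standard device in the study of exponential fields \cite{Kir}.

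\begin{lemma}\label{lem:trans}
Let $U$ be a disc centered on $\Gamma$. If $H\in\Ecal_{k-1}(U)$ vanishes on $\Gamma\cap U$, then $H=0$.
\end{lemma}

\begin{proof}
Let $(t_0,y_0)$ be the center of $U$, and let $J$ be an open interval around $t_0$ over which $\Gamma$ stays in $U$. Define algebras $\Fcal_j$ of functions on $J$ in the same way as $\Ecal_j$, but without $y$, and let $\Fcal=\bigcup_j\Fcal_j$. Then $g_l$ and $h_l:=\pi_0(g_l)$ lie in $\Fcal_l$. For $u\in\Ecal_j(U)$ write $\tilde u(t)=u(t,g_k(t))$, which lies in $\Fcal$.

\emph{Step 1: derivations.} Choose increasing sets $B_j\subset\Fcal_j$ such that $B_j$ is a $\Q$-basis of $\Fcal_j$ modulo constants, with $B_{-1}=\emptyset$. The fraction field of $\Fcal_j$ is algebraic over $\R(t,e^u:u\in B_{j-1})$. So every finite subset of $\bigcup_jB_j$ is contained in a finite subset $B$ whose members are all algebraic over $\R(t,e^u:u\in B)$. Ax's theorem, applied to such sets $B$, shows that $t$ and the functions $e^u$, $u\in\bigcup_jB_j$, are algebraically independent over $\R$.

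Consequently, for every $\Q$-linear map $\chi:\Fcal\to\R$ that vanishes on constants, the fraction field of $\Fcal$ has an $\R$-linear derivation $D_\chi$ with
\begin{equation}\label{eq:der}
D_\chi t=0,\qquad D_\chi e^u=\big(D_\chi u+\chi(u)\big)e^u\quad\text{for all }u\in\Fcal.
\end{equation}
Indeed, start from $D_\chi=0$ on $\R(t)$. To pass from $\Fcal_j$ to $\Fcal_{j+1}$, prescribe (\ref{eq:der}) on the transcendence basis $\{e^u:u\in B_j\setminus B_{j-1}\}$, and extend through the remaining algebraic extension. The identity then holds for all $u\in\Fcal_j$, because $u\mapsto e^{-u}D_\chi e^u$ is $\Q$-linear and vanishes on constants.

\emph{Step 2: $h_l\notin\Fcal_{l-1}$ for all $l\geq0$.} For $l=0$ this says that $\pi_0$ is nonconstant. Suppose it holds for $l$, and take any $\chi$ that vanishes on $\Fcal_{l-1}$ and has $\chi(h_l)=1$. By (\ref{eq:der}),
\begin{equation}\label{eq:move}
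D_\chi=0\text{ on }\Fcal_l,\qquad D_\chi g_{l+1}=\partial_2R(g_l,e^{h_l})\,e^{h_l}\neq0.
\end{equation}
Hence $D_\chi h_{l+1}=\pi_0'(g_{l+1})D_\chi g_{l+1}\neq0$, so $h_{l+1}\notin\Fcal_l$.

\emph{Step 3: restriction to $\Gamma$.} Let $V_j=\{\tilde u:u\in\Ecal_j(U)\}+\Fcal_{k-2}$. We show by induction on $j=-1,\dots,k-2$ that $h_{k-1}\notin V_j$, and that $u\mapsto\tilde u$ is injective on $\Ecal_{j+1}(U)$. The case $j=k-2$ is the lemma.

Step 2 gives $h_{k-1}\notin V_{-1}$. Given $h_{k-1}\notin V_j$, choose $\chi$ that vanishes on $V_j$ and has $\chi(h_{k-1})=1$. Then (\ref{eq:move}) holds with $l=k-1$. Moreover,
\begin{equation}\label{eq:chain}
D_\chi\tilde u=\widetilde{\partial_yu}\cdot D_\chi g_k\qquad\text{for all }u\in\Ecal_{j+1}(U).
\end{equation}
Indeed, this holds for $t$ and $y$, is preserved by sums, products and reciprocals, and passes from $u$ to $e^u$ whenever $\chi(\tilde u)=0$. If $\tilde u=0$, repeated use of (\ref{eq:chain}) shows that all $y$-derivatives of $u$ vanish on an arc of $\Gamma$. So $u=0$ by analyticity, which proves injectivity.

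Finally, suppose that $j+1\leq k-2$ and $h_{k-1}=\tilde u+v$ with $u\in\Ecal_{j+1}(U)$ and $v\in\Fcal_{k-2}$. Applying $D_\chi$ gives $\widetilde{\partial_yu}=0$, hence $\partial_yu=0$. Then $\tilde u=u(\cdot,y_0)\in\Fcal_{j+1}\subseteq\Fcal_{k-2}$, which contradicts Step 2. So $h_{k-1}\notin V_{j+1}$.
\end{proof}

We now turn to limits of networks. We will expand each neuron as a convergent power series in quantities that tend to zero, in the spirit of the preparation theorems for exponential-analytic functions \cite{DMM,LR}. What we need in addition is that the coefficients arising in layer $j$ lie in $\Ecal_j$.

A \emph{sequence} means a sequence $u=(u_\nu)$ of real functions on a disc $U$ centered on $\Gamma$. It is \emph{scalar} if each $u_\nu$ is a constant function, \emph{bounded} if it is uniformly bounded, and \emph{small} if it tends to $0$ uniformly. To \emph{shrink} is to pass to a subsequence and to a smaller disc centered on $\Gamma$, possibly with a different center.

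A power series $F(x,\Xi)=\sum_\gamma F_\gamma(x)\Xi^\gamma$ in finitely many variables $\Xi=(\Xi_1,\dots,\Xi_s)$ is \emph{$j$-admissible} if all $F_\gamma$ lie in $\Ecal_j(U)$ and $\sum_\gamma\sup_U|F_\gamma|\,\rho^{|\gamma|}<\infty$ for some $\rho>0$. Such power series are closed under sums and products. Expanding around the constant term $F_0$ shows that $e^F$ is $(j+1)$-admissible, and that $1/F$ is $j$-admissible if $\inf_U|F_0|>0$.

We will build real vector spaces of sequences $\{0\}=\Lcal_0\subseteq\Lcal_1\subseteq\cdots$, one for each layer. Given $\Lcal_j$, we use the following terms.
\begin{itemize}
\item A level $j$ \emph{monomial} is a sequence $ce^\ell$, where $\ell\in\Lcal_j$ and $c$ is a scalar sequence with no zero term.
\item A level $j$ \emph{series} is a sequence $F(x,\xi(x))$, where $F$ is $j$-admissible and $\xi=(\xi_1,\dots,\xi_s)$ consists of small level $j$ monomials.
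\item A sequence \emph{has level $j$} if it is a level $j$ monomial times a level $j$ series.
\end{itemize}
For $j\geq1$ we require that $\Lcal_j$ is spanned by finitely many sequences of level $j-1$, and that
\begin{equation}\label{eq:indep}
\text{no shrinking turns a nonzero $\ell\in\Lcal_j$ into a scalar sequence plus a bounded one.}
\end{equation}
All of these properties persist under shrinking. After passing to a subsequence, a scalar sequence is zero or a monomial, so it has every level.

\begin{lemma}\label{lem:normal}
Let $0\leq j\leq k-1$, and let $\Lcal_0,\dots,\Lcal_j$ be as above. Each of the following can be achieved by shrinking.
\begin{enumerate}
\item[(a)] A given level $j$ monomial $ce^\ell$ is small, or has a small reciprocal, or has $\ell=0$ and a finite nonzero limit.
\item[(b)] The sum and the product of two given sequences of level $j$ have level $j$.
\item[(c)] A given sequence $u$ of level $j$ is either zero, or has a fixed strict sign. In the latter case $1/u$ has level $j$, and $u$ is a level $j$ series or tends uniformly to $+\infty$ or $-\infty$.
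\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$.

(a) If $\ell=0$, pass to a subsequence that converges in $[-\infty,\infty]$. Otherwise $j\geq1$, and we apply (b) and (c) at level $j-1$ to $\log|c|+\ell$. By (\ref{eq:indep}) it cannot become bounded, so it tends uniformly to $+\infty$ or $-\infty$. Note that in the first and third cases of (a), after passing to a subsequence, the monomial equals its limit plus either zero or a small monomial. In particular it is a series.

(b) Products are immediate. For a sum, by (a) the ratio of the two monomial factors is a series, in one order or the other. Factor out its denominator.

(c) Write $u=\zeta\cdot F(x,\xi)$, with a monomial $\zeta$ and with $\xi_i=c_ie^{\ell_i}$. It suffices to show that either $u=0$, or $u$ has another such representation with $\inf_U|F_0|>0$. Indeed, then $u=\zeta\cdot(F_0+o(1))$, and all the assertions follow from (a) and the admissibility of $1/F$.

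\emph{The coefficient ideal.} Give the variable $\Xi_i$ the degree $\ell_i\in\Lcal_j$. For $a$ in the ring $\R\{\Xi\}$ of convergent power series, let $a^{[\ell]}$ be the sum of its terms of degree $\ell$. Then $a^{[\ell]}(\xi)$ is a scalar sequence times $e^\ell$. Along a subsequence it is therefore zero or a monomial.

Let $I\subseteq\R\{\Xi\}$ be the ideal generated by all $F(x,\cdot)^{[\ell]}$ with $x\in U$ and $\ell\in\Lcal_j$. The ring is Noetherian and local, so $I$ is generated by finitely many of these, say
\[
a_i=F(x_i,\cdot)^{[\lambda_i]},\qquad i=1,\dots,p.
\]
Each $F(x,\cdot)$ lies in $I$ modulo every power of the maximal ideal, hence in $I$ by Krull's intersection theorem. We claim that
\begin{equation}\label{eq:div}
F=\sum_{i=1}^pa_iG_i\qquad\text{with $j$-admissible }G_i.
\end{equation}

\emph{Division.} To prove (\ref{eq:div}) we run Grauert's division algorithm \cite{Gra}. Fix $\Q$-linearly independent $\omega_1,\dots,\omega_s>0$, and order exponents $\gamma$ by their weight $\langle\omega,\gamma\rangle$. Let $\Delta$ be the set of lowest exponents of nonzero elements of $I$. It is closed under adding exponents, and by Dickson's lemma it has finitely many minimal elements $\gamma^l$. Choose $b_l\in I$ with lowest term $\Xi^{\gamma^l}$. Put $\|F\|=\sum_\gamma\sup_U|F_\gamma|\,\tau^{\langle\omega,\gamma\rangle}$. For small $\tau>0$ we have $\|F\|<\infty$ and $\|b_l-\Xi^{\gamma^l}\|\leq\frac12\|\Xi^{\gamma^l}\|$ for all $l$.

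Sort the terms of $F$ to write $F=\sum_l\Xi^{\gamma^l}Q_l+W$, where $W$ has no exponent in $\Delta$. Then
\[
F=\sum_lb_lQ_l+W+F',\qquad F'=-\sum_l(b_l-\Xi^{\gamma^l})Q_l,\qquad\|F'\|\leq\tfrac12\|F\|.
\]
The lowest weight in $F'$ exceeds that in $F$ by at least a fixed positive amount. Repeat with $F'$, and sum over all rounds. We obtain $F=\sum_lb_lQ_l^*+W^*$, where all the series have finite norm and $W^*$ has no exponent in $\Delta$. Each coefficient changes in only finitely many rounds. It is thus a finite linear combination of coefficients of $F$, and lies in $\Ecal_j(U)$. For each $x$, the series $W^*(x,\cdot)$ lies in $I$ and has no exponent in $\Delta$, so it is zero. Writing the $b_l$ in terms of the $a_i$ gives (\ref{eq:div}).

\emph{The leading term.} Pass to a subsequence on which each $a_i(\xi)$ is zero or a monomial. If all are zero, then $u=0$. Otherwise apply (a) to the pairwise ratios of the nonzero ones. After shrinking to a disc $U'$ and renumbering, we have
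\[
a_i(\xi)/a_1(\xi)=\kappa_i+\eta_i\qquad(i=1,\dots,p).
\]
Here $\kappa_i\in\R$, each $\eta_i$ is zero or a small monomial, and $\kappa_i\neq0$ only if $\lambda_i=\lambda_1$. Therefore
\[
u=\zeta\,a_1(\xi)\cdot\sum_i(\kappa_i+\eta_i)\,G_i(x,\xi).
\]
The last factor is a series in $(\xi,\eta)$, with constant term $H(x)=\sum_i\kappa_iG_i(x,0)\in\Ecal_j(U)$.

To see that $H\neq0$, set $x=x_1$ in (\ref{eq:div}) and take the part of degree $\lambda_1$:
\[
a_1=\sum_ia_i\cdot G_i(x_1,\cdot)^{[\lambda_1-\lambda_i]}.
\]
Substitute for $\Xi$ the values of $\xi$ at any one point of $U'$, divide by $a_1(\xi)$, and let $\nu\to\infty$. Only the terms with $\kappa_i\neq0$ survive, and we get $1=H(x_1)$. By analyticity $H$ is not identically zero on $U'$. Since $j\leq k-1$, Lemma~\ref{lem:trans} provides a point of $\Gamma\cap U'$ where $H\neq0$. Shrinking to a small disc around this point gives the required representation.
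\end{proof}

\begin{lemma}\label{lem:limit}
Let $(N_\nu)$ be depth $k$ networks on $\R^2$ with activation $\sigma$, a common architecture and arbitrary weights. Starting from any disc centered on $\Gamma$, we can shrink so that $\sgn N_\nu$ is constant on the disc.
\end{lemma}

\begin{proof}
We show by induction on $j\leq k-1$ that after shrinking, and for a suitable $\Lcal_j$, all neurons in the first $j$ layers have level $j$. The inputs have level $0$, and the weights are scalar sequences.

Let $z$ be the pre-activation of a neuron in layer $j$. By Lemma~\ref{lem:normal}(b) we may assume that it has level $j-1$. Apply part (c) to $z-z_*$ for each breakpoint $z_*$ of $\sigma$. Then $z$ takes its values in a single interval of Assumption~\ref{asm}. Let $P,Q,\pi$ be the polynomials of that interval. We may assume that $\pi(z)$ has level $j-1$.

Start with $\Lcal_j=\Lcal_{j-1}$, and treat the neurons of layer $j$ one at a time. Suppose that some shrinking gives $\pi(z)=\ell+c+v$ with $\ell\in\Lcal_j$, $c$ scalar and $v$ bounded. Perform it. By parts (b) and (c), after further shrinking $v$ is a level $j-1$ series. So $e^v$ is a level $j$ series, and $e^{\pi(z)}=e^ce^\ell e^v$ has level $j$. If there is no such shrinking, add $\pi(z)$ to the spanning set of $\Lcal_j$. This preserves (\ref{eq:indep}) and makes $e^{\pi(z)}$ a monomial.

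Once all neurons are treated, parts (b) and (c) show that each $P(z,e^{\pi(z)})/Q(z,e^{\pi(z)})$ has level $j$ after shrinking. This completes the induction. The output then has level $k-1$ after shrinking, and part (c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:smooth}]
Let $S=2^{d/1000}$. For a depth $k$ network $N$ on $\R^2$ of size at most $S$, and for $\delta>0$, define
\[
J(N,\delta)=\big\{t\in(0,\tfrac14):\sgn N(t,g_k(t)+\delta)\neq\sgn N(t,g_k(t)-\delta)\big\}.
\]
We claim that the measure of this set tends to $0$ as $\delta\to0$, uniformly in $N$. There are finitely many architectures. For each of them, these sets form a family definable in the real exponential field, which is o-minimal \cite{Wil}. So each set is a union of a bounded number of intervals and points, with a bound that is independent of the weights and of $\delta$ \cite[Ch.~3]{vdD}.

If the claim fails, there are therefore $\delta_\nu\to0$ and networks $N_\nu$ such that each $J(N_\nu,\delta_\nu)$ contains an interval of a fixed positive length. Along a subsequence, the architectures agree and all these sets contain one open interval $J$. Lemma~\ref{lem:limit} gives a further subsequence and a disc, centered at some $(t,g_k(t))$ with $t\in J$, on which $\sgn N_\nu$ is constant. For large $\nu$ this disc contains both points $(t,g_k(t)\pm\delta_\nu)$, a contradiction.

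Let $t$ be uniform on $(0,1/4)$, let $Y$ be an independent uniform sign, and set $X=(t,g_k(t)+\delta Y)$. For small enough $\delta$ we have $\|X\|\leq1/2$, and the claim gives (\ref{eq:corr}). Lemma~\ref{lem:embed} with $n=2$ and $h=d-2$ yields a $(k,S)$-hard instance. On its points, $f=(x_2-g_k(x_1))/(16\delta)$.

One neuron in each of $k$ hidden layers computes $g_k(x_1)$ exactly. A second neuron in each layer carries $x_2$ forward to any desired accuracy. Indeed, take $z_0$ near which $\sigma$ is analytic and at which $\sigma'(z_0)\neq0$. As $\eta\to0$,
\[
\frac{\sigma(z_0+\eta y)-\sigma(z_0)}{\eta\,\sigma'(z_0)}\to y
\]
uniformly on bounded sets. This gives the required network of depth $k+1$ and width $2$.
\end{proof}

\appendix
\section{Trading Precision for Size}\label{app}

\begin{proof}[Proof of Thm.~\ref{thm:barrier}]
On the grid, each integer $2^b(x_i+1)$ has at most $b+2$ bits. Let $L=k-D-1$. The leading $\lceil(b+2)/L\rceil$ bits of such an integer, and the remainder after they are removed, are piecewise linear functions of it with $\Ocal(2^{b/L})$ pieces. So $L$ hidden layers of width $\poly(d)\,2^{b/L}$ extract all bits of all coordinates.

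The input is an affine function of these bits. The sign of a constant depth, polynomial size ReLU network with Boolean inputs and arbitrary weights is in $\mathrm{TC}^0$ (\cite{Maa}; see \cite[Sec.~1]{VS} for this formulation). By hypothesis, $\sgn N_d$ is therefore computed from the bits by a threshold circuit of depth $D$ and polynomial size. On Boolean inputs, a threshold gate is a difference of two ReLUs. So $D$ further hidden layers suffice, and the total depth is $L+D+1=k$.
\end{proof}

\end{document}
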